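# Perfect simulation and strong mixing from a spectral gap in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Markov random fields of finite range on the square lattice, assuming neither monotonicity nor homogeneity. A uniform vacancy condition is imposed, which holds for bounded interactions on finite state spaces and for repulsive models with bounded activity. We show that a spectral gap of the Gibbs sampler for a single Gibbs measure implies exponential strong spatial mixing on all rectangles, under all boundary conditions. In particular, the Gibbs measure is then unique. For models with $n$ sites and finitely many states per site, this leads to a version of Fill's algorithm which is exact and interruptible for every input and needs no information about the rate of convergence. Its expected cost is $O(n\log n)$ when the relaxation time, the number of states and the vacancy constant are fixed. The constants obtained are very large. The mixing theorem is false in three dimensions.

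Keywords: EXACT SIMULATION, FILL'S ALGORITHM, GIBBS SAMPLER, SPECTRAL GAP, STRONG SPATIAL MIXING, RELATIVE ENTROPY, HARD-CORE MODEL, AUTO-POISSON MODEL, STRAUSS PROCESS

## 1 Introduction

The perfect simulation algorithms of Propp and Wilson (1996) and Fill (1998) have two attractive properties for monotone chains. They are correct whatever the rate of convergence, and they stop quickly when the chain converges quickly. Møller and Schladitz (1999) observed that repulsive Markov random fields with two coding sets are monotone in a suitable order. For other repulsive models, including lattice approximations of the Strauss process, they combined Fill's algorithm with sandwiching. This preserves the first property, but gives no bound on the running time in terms of the convergence of the Gibbs sampler.

Later algorithms need more information or stronger hypotheses. Göbel *et al.* (2024) turn any finite reversible chain with a known spectral gap into a perfect sampler. Correctness depends on the supplied bound, and for a Gibbs sampler on $n$ sites with bounded relaxation time their cost bound is of order $n^2$. Bhatnagar *et al.* (2011) show that convergence bounds are hard to verify for general chains. The constructions of Spinka (2020), Feng *et al.* (2022), Anand and Jerrum (2022) and Anand *et al.* (2023) are efficient under spatial mixing assumptions, which concern all boundary conditions.

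Strong spatial mixing is equivalent to a spectral gap that is *uniform in regions and boundary conditions*, see Stroock and Zegarlinski (1992), Martinelli and Olivieri (1994) and Dyer *et al.* (2004). In the plane it also follows from weak mixing for arbitrary sets (Martinelli *et al.*, 1994), and hence from a logarithmic Sobolev inequality. A gap for one distribution appears to be much weaker, since it gives little direct control over exponentially unlikely boundary conditions.

In this paper we show that, for planar models satisfying the vacancy condition (2) below, a gap for one distribution is enough. The closest result known to us is due to Bodineau and Martinelli (2002), who proved that the gap vanishes in the plus phase of the planar Ising model, as predicted by Huse and Fisher (1987).

The main new tool is an entropy estimate which says that a region in equilibrium can only be disturbed from outside at diffusive speed. A boundary condition on a square of side $k$ has a cost of order $k$ in log-density, so a gap erases it in time of order $k$. During that time the disturbance travels a distance of order $\sqrt{k\log k}$ only. The rest of the square must therefore have been close to the target distribution from the start.

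Section 2 gives the setting and the mixing theorem, and Section 3 contains the entropy estimate. The remaining boundary layer is treated in Section 4. Section 5 derives a finite test for strong mixing and completes the proof. In Section 6 the test is combined with Fill's rejection sampling for finite models. Limitations are discussed in Section 7.

## 2 Planar Markov random fields

Let $d$ be the maximum-norm distance on $\mathbb Z^2$, and call two sites neighbours if their distance is 1. Models of larger finite range take this form after grouping sites into squares.

Each site $v$ has a standard Borel state space $E_v$ with a vacant state $0$, and a measure $\lambda_v$ with $\lambda_v(\{0\})=1$. Each set $C$ of two or more mutual neighbours has an interaction function $\psi_C(x_C)\in[0,\infty)$, which equals 1 if some site of $C$ is vacant; compare Besag (1974). For finite $Q$ and any configuration $\eta$, put

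$$\gamma_Q(dx_Q\mid\eta)\ \propto\prod_{C\cap Q\ne\emptyset}\psi_C(x_Q,\eta_{Q^c})\prod_{v\in Q}\lambda_v(dx_v). \tag{1}$$

We also regard $\gamma_Q$ as the Markov kernel which updates the sites in $Q$. A model in a finite window of any shape is included by taking $E_v=\{0\}$ outside the window.

The *vacancy condition* is that, for some $p\in(0,1/2]$ and all $v$ and $\eta$,

$$\gamma_v(\{0\}\mid\eta)\ge p,\qquad \gamma_v(\cdot\mid\eta)\le p^{-1}\gamma_v(\cdot\mid\eta'), \tag{2}$$

whenever $\eta'$ is obtained from $\eta$ by vacating some sites. Integrating one site at a time shows that the normalizing constant in (1) then lies in $[1,p^{-|Q|}]$.

**Remark 1.** Condition (2) holds for finite state spaces if all single-site conditional probabilities are at least $p$. It also holds if all $\psi_C\le1$ and all $\lambda_v(E_v)\le1/p$. This covers the hard-core and auto-Poisson models. Taking a site to be a square cell and its state to be the point pattern in that cell, it also covers the Strauss and hard disc processes with bounded activity.

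A distribution $\rho$ of the configuration $X$ is *Gibbs on* $Q$ if $\gamma_Q$ is the conditional law of $X_Q$ given $X_{Q^c}$. It is then Gibbs on each $S\subseteq Q$, and

$$\rho(X_S=0\mid X_{S^c})\ge p^{|S|}. \tag{3}$$

A *Gibbs measure* is Gibbs on all finite sets. We write $\rho_A$ for the law of $X_A$, $\|\cdot\|$ for total variation distance (with maximum 1), and $D(\cdot\|\cdot)$ for relative entropy.

The Gibbs sampler updates each site $v$ by $\gamma_v$ at rate one. It has *relaxation time* at most $R$ for the Gibbs measure $\pi$, or spectral gap at least $1/R$, if

$$\operatorname{Var}_\pi f\le R\sum_v\pi\big[(f-\gamma_vf)^2\big] \tag{4}$$

for all bounded $f$ depending on finitely many sites. We always take $R\ge2$. From now on $C$ and $c$ denote positive constants which depend only on $p$ and may change from line to line.

**Theorem 1.** *Assume (2), and suppose that some Gibbs measure $\pi$ satisfies (4). There is $\xi\le\exp(\exp(CR\log R))$ with the following property. If $Q$ is a rectangle, $A\subseteq Q$, and $\eta,\eta'$ differ only at a site $u\notin Q$, then*

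$$\|\gamma_Q(X_A\in\cdot\mid\eta)-\gamma_Q(X_A\in\cdot\mid\eta')\|\le\xi\, e^{-d(u,A)/\xi}. \tag{5}$$

*In particular, $\pi$ is the only Gibbs measure.*

The hypotheses of Theorem 1 are in force in Sections 3–5.

## 3 Diffusive spreading of boundary effects

We start with an inequality that will be applied to single sites.

**Lemma 1.** *There is $c_1=c_1(p)\ge1$ such that, for probability measures $\alpha,\alpha',\beta$ with $\alpha'\le p^{-9}\beta$ and for $0<\varepsilon\le1$,*

$$D(\alpha'\|\beta)\le c_1,\qquad D(\alpha'\|\beta)\le(1+\varepsilon)D(\alpha\|\beta)+\frac{c_1}{\varepsilon}D(\alpha\|\alpha').$$

PROOF: The first bound holds if $c_1\ge9\log(1/p)$. For the second we may assume $\alpha\ll\beta$. Put $z=(d\alpha/d\beta)^{1/2}$, define $z'$ likewise, and let

$$\varphi(z)=(z^2\log z^2-z^2+1)^{1/2},$$

so that $D(\alpha\|\beta)=\int\varphi(z)^2d\beta$. The function $\varphi^2$ is continuously differentiable on $[0,\infty)$, and its only zero is a double zero at 1. Thus $\varphi$ is Lipschitz on $[0,p^{-9/2}]$. It is also increasing on $[1,\infty)$. Hence $\varphi(z')\le\varphi(z)+C|z-z'|$. Square, use $(x+y)^2\le(1+\varepsilon)x^2+2y^2/\varepsilon$, and integrate. The Hellinger inequality $\int(z-z')^2d\beta\le D(\alpha\|\alpha')$ completes the proof. ∎

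Let $B$ be finite, let $B^+$ consist of $B$ and its neighbours, and put $b=|B^+\setminus B|$. Call $v\in S$ *exposed* in $S$ if it has a neighbour outside $S$. Let $\partial B$ be the set of exposed sites of $B$.

Fix $\rho$ which is Gibbs on $B^+$. For any $\nu$ which is Gibbs on $B^+$, (3) shows that the measure $\nu(X_B\in\cdot,\,X_{B^+\setminus B}=0)$ lies between $p^b\nu_B$ and $\nu_B$. It is also a multiple of $\gamma_B(\cdot\mid0)$, with a factor in $[p^b,1]$. Applying this to $\rho$ and $\pi$ gives

$$p^{2b}\le f:=\frac{d\rho_B}{d\pi_B}\le p^{-2b}. \tag{6}$$

Let $\rho_t=f_t\pi$ be the law at time $t$ of the Gibbs sampler started in $f\pi$. Precisely, $f_t$ is the image of $f$ under the Markov semigroup on $L^2(\pi)$ associated with the closure of the Dirichlet form in (4). Then $f_t$ obeys the bounds (6) and is continuously differentiable in $L^2(\pi)$. Moreover,

$$\frac{d}{dt}(\rho_t)_B=\sum_{v\in B}(\rho_t\gamma_v-\rho_t)_B,\qquad \|\rho_t-\pi\|\le p^{-b}e^{-t/R}. \tag{7}$$

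The second statement follows from (4) and $\pi(f^2)\le p^{-2b}$. It is our only use of the gap, and it is not needed for the next result.

**Proposition 1.** *Let $A\subseteq B$ with $d(A,B^c)>\ell$, where $\ell\ge1$ is an integer. For $t\ge0$ and $0<\theta\le1/(2c_1)$,*

$$D\big((\rho_t)_A\,\|\,\rho_A\big)\le2c_1|\partial B|^2\,t\,\exp\big(2c_1\theta^2t-\theta\ell/22\big). \tag{8}$$

PROOF: Let $\nu$ have a density with respect to $\pi$ which is bounded above and away from zero. For $v\in S\subseteq B$ put

$$H_\nu(S)=D(\nu_S\|\rho_S),\qquad h(v,S)=H_\nu(S)-H_\nu(S\setminus v).$$

*The effect of one update.* Write $\Delta_v(S)=H_{\nu\gamma_v}(S)-H_\nu(S)$, which is zero if $v\notin S$. For $v\in S$, let $\alpha,\alpha',\beta$ be the conditional laws of $X_v$ given $X_{S\setminus v}$ under $\nu$, $\nu\gamma_v$ and $\rho$, respectively. By the chain rule,

$$h(v,S)=\nu[D(\alpha\|\beta)],\qquad \Delta_v(S)=\nu[D(\alpha'\|\beta)-D(\alpha\|\beta)].$$

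Both $\alpha'$ and $\beta$ are mixtures of $\gamma_v$ over the states of the neighbours of $v$ outside $S$. Let $\gamma^0$ be the value of $\gamma_v$ when these neighbours are vacant. Then $\alpha'\le p^{-1}\gamma^0$ by (2), and $\beta\ge p^8\gamma^0$ by (3). So Lemma 1 applies, and in particular

$$\Delta_v(S)\le c_1. \tag{9}$$

Suppose that $v\in S\subseteq S'\subseteq B$ and that $v$ is not exposed in $S'$. Then $\rho(X_v\in\cdot\mid X_{S'\setminus v})=\gamma_v$. The measures $\alpha$ and $\alpha'$ arise from $\nu(X_v\in\cdot\mid X_{S'\setminus v})$ and $\gamma_v$ by the same averaging over $X_{S'\setminus S}$. Joint convexity of relative entropy gives

$$\nu[D(\alpha\|\alpha')]\le h(v,S').$$

Lemma 1 therefore yields

$$\Delta_v(S)\le\varepsilon h(v,S)+\frac{c_1}{\varepsilon}h(v,S'). \tag{10}$$

If $v$ is not exposed in $S$ either, then $\alpha'=\beta=\gamma_v$ for both sets, and the same convexity bound gives

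$$\Delta_v(S')=-h(v,S')\le-h(v,S). \tag{11}$$

*A weighted entropy.* We erode $B$ at random, independently of the sampler. Put $S_s=B$ for $s\le0$. After time 0, remove each exposed site at rate one. Thus $v$ becomes exposed at a time $\tau_v$, with $\tau_v=0$ on $\partial B$, and is removed at time $\sigma_v=\tau_v+e_v$. The $e_v$ are independent standard exponential variables, and $e_v$ is independent of $(\tau_v,S_{\tau_v-})$. Writing $E$ for expectation over the erosion, define

$$\Phi(\nu)=E\int_{-\infty}^\infty\theta e^{\theta s}H_\nu(S_s)\,ds .$$

Since $\theta\le1/2$ and the erosion ends by time $\sum_ve_v$, this is a combination of the $H_\nu(S)$ with finite nonnegative coefficients. Hence $\Phi$ is convex.

Telescoping gives $H_\nu(S_s)=\sum_{v:\sigma_v>s}h(v,S_{\sigma_v-})$. Since removal occurs at rate one,

$$\Phi(\nu)=\sum_vE\big[e^{\theta\sigma_v}h(v,S_{\sigma_v-})\big]=\sum_v\Phi_v,\qquad \Phi_v:=E\int_{\tau_v}^{\sigma_v}e^{\theta s}h(v,S_s)\,ds. \tag{12}$$

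Let $v\in B\setminus\partial B$ and put $g_v=h(v,S_{\tau_v-})$. For $s<\tau_v$, (11) gives $\Delta_v(S_s)\le-g_v$. For $\tau_v\le s<\sigma_v$, use (10) with $S'=S_{\tau_v-}$. As $E\int_0^{e_v}e^{\theta s}ds=1/(1-\theta)\le2$, we obtain

$$\Phi(\nu\gamma_v)-\Phi(\nu)\le\theta\varepsilon\,\Phi_v+\Big(\frac{2c_1\theta}{\varepsilon}-1\Big)E\big[e^{\theta\tau_v}g_v\big].$$

The last term vanishes for $\varepsilon=2c_1\theta$. For $v\in\partial B$, (9) bounds the left hand side by $c_1Ee^{\theta e_v}\le2c_1$.

By (7), convexity and (12),

$$\frac d{dt}\Phi(\rho_t)\le\sum_{v\in B}\big[\Phi(\rho_t\gamma_v)-\Phi(\rho_t)\big]\le2c_1\theta^2\Phi(\rho_t)+2c_1|\partial B|.$$

The differentiation is justified by the bounds on $f_t$. Since $\Phi(\rho_0)=0$,

$$\Phi(\rho_t)\le2c_1|\partial B|\,t\,e^{2c_1\theta^2t}. \tag{13}$$

*The time to reach $A$.* Let $\tau$ be the first time at which a site of $A$ is removed. Relative entropy increases with the set, so $\Phi(\nu)\ge H_\nu(A)Ee^{\theta\tau}$. Now $\tau$ is the sum of the $e_v$ along some self-avoiding path of more than $\ell$ sites starting in $\partial B$. Summing over its first $\ell$ sites gives

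$$Ee^{-15\tau}\le|\partial B|\,8^{\ell}16^{-\ell}.$$

By Jensen's inequality,

$$Ee^{\theta\tau}\ge(|\partial B|2^{-\ell})^{-\theta/15}\ge|\partial B|^{-1}e^{\theta\ell/22}.$$

Together with (13), this proves (8). ∎

**Proposition 2.** *Let $K=C_0R$, where $C_0=C_0(p)$ is sufficiently large, and put*

$$w(k)=\big\lceil\sqrt{Kk\log k}\,\big\rceil,\qquad k\ge2.$$

*If $\rho$ is Gibbs on a rectangle $Q$ with sides at most $k$, and $A\subseteq Q$ satisfies $d(A,Q^c)\ge w(k)/2$, then $\|\rho_A-\pi_A\|\le1/8$.*

PROOF: Write $w=w(k)$. We may assume that $A$ is nonempty, so $w\le2k$. For large $C_0$ it follows that $R\le k$ and $w>8$.

Let $B=Q\setminus\partial Q$. Then $B^+=Q$, both $b$ and $|\partial B|$ are at most $4k$, and $d(A,B^c)>\lceil w/4\rceil$. At time $t=8Rk\log(1/p)$, (7) gives

$$\|\rho_t-\pi\|\le p^{4k}\le1/16.$$

Take $\theta=w/(352c_1t)$, which is allowed since $w\le t$. Proposition 1 gives

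$$D\big((\rho_t)_A\|\rho_A\big)\le Ck^4e^{-cw^2/t}\le Ck^{4-cC_0}.$$

For large $C_0$ this is at most $1/128$ for all $k\ge2$. Pinsker's inequality then gives $\|(\rho_t)_A-\rho_A\|\le1/16$, and the triangle inequality finishes the proof. ∎

**Remark 2.** Proposition 2 also bounds the relaxation time at phase coexistence. Suppose that a model satisfying (2) has several Gibbs measures. Distinct extreme Gibbs measures are mutually singular (Georgii, 1988, Chapter 7), so two of them are more than $1/4$ apart on some finite set $A$. A square of side $k$ centred at the origin, with any boundary condition, is itself a model satisfying (2). Apply Proposition 2 in that model to the square with its exposed sites deleted. For large $k$ it follows that *the relaxation time is at least $ck/\log k$, whatever the boundary condition*. Up to logarithms, this is the bound of Bodineau and Martinelli (2002) for the Ising model with plus boundary.

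## 4 Cutting rectangles

Martinelli *et al.* (1994) pass from weak to strong mixing by showing that a planar boundary layer can be cut. Their hypothesis allows a layer of logarithmic width. Ours has width $w(k)$, and the probability $p^{w(k)}$ of a vacant cut is far too small for a direct argument. We therefore apply Proposition 2 again inside the layer, and iterate.

We use sequential couplings in the manner of van den Berg and Maes (1994). Let $\rho,\rho'$ be Gibbs on a rectangle $S$. An *exploration* of $S$ reveals $X\sim\rho$ and $X'\sim\rho'$ on successive disjoint subsets of $S$. At each step the two conditional laws, given the values already revealed in the respective copies, are coupled maximally. The choice of the next subset, and the decision to stop, may depend on which earlier steps gave agreement.

At every stage the two conditional laws are Gibbs on the unrevealed part of $S$. Completing both configurations from these laws gives a coupling of $\rho$ and $\rho'$.

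We say that the exploration *cuts* $S$ if, when it stops, there is a set $Z\subseteq S$ of unrevealed sites such that

* $Z$ contains the last column of $S$ and misses the first column;
* every site of $S\setminus Z$ with a neighbour in $Z$ has been revealed, with equal values in the two copies.

Let $\delta(k)$ be the largest number such that every rectangle of width $k$ and height at most $k$ has an exploration rule which cuts it with probability at least $\delta(k)$, for all $\rho,\rho'$. Revealing just the first column and using (3) gives

$$\delta(k)\ge p^k,\qquad k\ge2. \tag{14}$$

**Lemma 2.** *Let $w=w(k)$ and $j\ge1$. A rectangle $S$ with sides at most $k$ and width at least $(j+2)w$ can be cut with probability at least*

$$\tfrac34\big(1-(1-\delta(w))^j\big)^2 .$$

PROOF: Call columns $w+1,\dots,(j+1)w$ the middle part of $S$.

If the height is at most $w$, divide the middle part into $j$ rectangles of width $w$. Explore them from left to right until one is cut. Its set $Z$, together with all columns to the right of that rectangle, gives a cut of $S$.

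Otherwise, let $A$ be the middle part without its top and bottom $\lfloor w/2\rfloor$ rows. This is nonempty. Reveal $A$ first. By Proposition 2 the copies agree on $A$ with probability at least $3/4$.

If they agree, consider the corridors above and below $A$. Each consists of $j$ rectangles of width $w$ and height at most $w$. In each corridor, explore these from left to right until one is cut. Every attempt succeeds with conditional probability at least $\delta(w)$.

If both corridors are cut, let $Z$ consist of the two resulting sets, the parts of the corridors to the right of the successful rectangles, and all columns to the right of the middle part. No site of $Z$ has been revealed. Any other site of $S$ adjacent to $Z$ lies in $A$ or is an agreeing site of a successful rectangle. Thus $S$ is cut. ∎

Lemma 2 squares a small probability. The next proof shows that the number of attempts grows just fast enough to compensate, because the exponent of $k$ in $w(k)$ is $1/2$.

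**Proposition 3.** *There is $k_*$ with $K\le k_*\le\exp(\exp(CR\log R))$ such that the following holds for $k\ge k_*^2$. Let $Q$ be a rectangle of height at most $k$, and let $\eta,\eta'$ differ only in the column immediately to its left. If $A\subseteq Q$ misses the first $r$ columns of $Q$, then*

$$\|\gamma_Q(X_A\in\cdot\mid\eta)-\gamma_Q(X_A\in\cdot\mid\eta')\|\le(399/400)^{\lfloor r/(3w(k))\rfloor}. \tag{15}$$

*The same holds in the other three directions.*

PROOF: Put $m(k)=k/w(k)$. Choose an integer $\kappa\ge K$ of order $K\log K$ such that $m(k)\ge64$ for all $k>\kappa$. For such $k$, apply Lemma 2 with $j=\lfloor m(k)\rfloor-2\ge m(k)/2$. Since $1-(1-\delta)^j\ge(1-e^{-1})\min(1,j\delta)$,

$$\delta(k)\ge\tfrac1{16}\min\{1,\,m(k)\delta(w(k))\}^2. \tag{16}$$

Writing $w=w(k)$, we have $w\ge\sqrt k$ and $w^2\le4Kk\log k$. Hence

$$m(w)^2\le\frac{w}{K\log w}\le\frac{2w}{K\log k}\le8m(k). \tag{17}$$

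Starting from $k>\kappa$, apply $w$ repeatedly until the value is at most $\kappa$. Label the resulting sequence

$$k=k_n>\dots>k_1>\kappa\ge k_0,\qquad k_{i-1}=w(k_i).$$

By (17) and induction, $m(k_i)\ge8\cdot8^{2^{i-1}}$. Put $y_i=m(k_i)\delta(k_{i-1})$. Then (14) and (16) give

$$y_1\ge p^\kappa,\qquad y_{i+1}\ge2^{2^i}\min(1,y_i)^2 .$$

A second induction yields

$$y_i\ge\min\{1,\,2^{i-1}p^\kappa\}^{2^{i-1}}.$$

Since $k_i\le k_{i-1}^2$, we have $k\le\kappa^{2^n}$. Define $k_*=\kappa^{2p^{-\kappa}}$, which satisfies the stated bounds. If $k\ge k_*$, then $2^{n-1}p^\kappa\ge1$, so $y_n\ge1$. By (16),

$$\delta(k)\ge1/16\qquad\text{for all }k\ge k_*.$$

Now let $k\ge k_*^2$, so that $w(k)\ge k_*$. By Lemma 2 with $j=1$, a rectangle of width $3w(k)$ and height at most $k$ can be cut with probability at least $\frac34\cdot16^{-2}>1/400$.

Explore consecutive rectangles of this width within the first $r$ columns of $Q$, from left to right, until one is cut. Its set $Z$, together with the columns of $Q$ further right, is unrevealed and has the same boundary condition in both copies. Fill it identically. The copies then agree on $A$, which proves (15). The hypotheses are invariant under rotations of the lattice, so the other directions follow. ∎

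## 5 A finite test for strong mixing

For an integer $\ell\ge1$, put $L=32(2\ell+1)^2$. We say that the model *passes the test at $\ell$* if

$$\gamma_Q(X_F\in\cdot\mid\eta)\ge\Big(1-\frac1{32L}\Big)\gamma_Q(X_F\in\cdot\mid\eta'),\qquad F=\{v\in Q:d(u,v)>\ell\}, \tag{18}$$

for all rectangles $Q$ with sides at most $L$, all $u\notin Q$, and all $\eta,\eta'$ differing only at $u$. Finite conditions of this kind go back to Dobrushin and Shlosman (1985).

**Proposition 4.** *The model passes the test at every $\ell\ge\max(k_*^2,C)$.*

PROOF: We may assume that $u$ is adjacent to $Q$. Let $V$ be the event that its neighbours in $Q$, of which there are at most three, are vacant.

The set $Q\setminus F$ is a rectangle with sides at most $2\ell+1$. The sites of $F$ which border it lie on at most four lines, each at distance $\ell+1$ from $u$. Change the values on these lines one line at a time. By Proposition 3, the probability of $V$ given $X_F$ varies by at most $4\varepsilon$, where

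$$\varepsilon=(399/400)^{\lfloor(\ell-1)/(3w(2\ell+1))\rfloor}.$$

This probability is always at least $p^3$. By Bayes' formula, conditioning on $V$ therefore multiplies the law of $X_F$ by a density within $4\varepsilon p^{-3}$ of 1.

The conditional law of $X_F$ given $V$ is the same for $\eta$ and $\eta'$. This proves (18) with the factor $1-8\varepsilon p^{-3}$. Finally, $K\le k_*\le\sqrt\ell$, so $\varepsilon\le2\exp(-c\ell^{1/5})$. Thus $8\varepsilon p^{-3}\le1/(32L)$ for $\ell\ge C$. ∎

The test extends to several boundary sites. Let $Q$ have sides at most $L$, let $U$ be a set of sites outside $Q$ and adjacent to it, and put $F=\{v\in Q:d(v,U)>\ell\}$. If the boundary values of $\eta$ and $\eta'$ differ only on $U$, changing them one at a time gives

$$\gamma_Q(X_F\in\cdot\mid\eta)\ge\Big(1-\frac{|U|}{32L}\Big)\gamma_Q(X_F\in\cdot\mid\eta'),\qquad |Q\setminus F|\le\frac{|U|L}{32}. \tag{19}$$

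The rest of the proof is a standard block coupling, compare Dyer *et al.* (2004).

PROOF OF THEOREM 1: Take the least $\ell$ allowed by Proposition 4. Put $a(v)=(3/2)^{d(u,v)/L}$. For a coupling $(X,X')$ of $\gamma_Q(\cdot\mid\eta)$ and $\gamma_Q(\cdot\mid\eta')$, let

$$W=\sum_{v\in Q}a(v)P(X_v\ne X'_v).$$

Choose $T$ uniformly among the $M$ squares of side $L$ which meet $Q$, and update both copies on the rectangle $T\cap Q$. This produces another coupling of the same two laws.

Let $U$ be the set of disagreements bordering $T\cap Q$. By (19), the updates can be made to agree at all sites further than $\ell$ from $U$, except with probability at most $|U|/(32L)$. Weights in $T$ are at most $3/2$ times the weight of any site of $U$. Hence the expected weight of the new disagreements in $T\cap Q$ is at most

$$\frac32\Big(\frac L{32}+\frac{L^2}{32L}\Big)\sum_{v\in U}a(v)=\frac{3L}{32}\sum_{v\in U}a(v).$$

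A disagreement in $Q$ is covered by $L^2$ squares and belongs to $U$ for at most $4L+4\le5L$ squares. The site $u$ belongs to $U$ for at most $2L^2$ squares. The new coupling therefore satisfies

$$W'\le\Big(1-\frac{L^2}{2M}\Big)W+\frac{3L^3}{16M}.$$

It follows that the infimum of $W$ over all couplings is at most $L$. The left hand side of (5) is thus at most $L(2/3)^{d(u,A)/L}$, and we can take $\xi=3L$.

To prove uniqueness, change the boundary sites of a large square one at a time. By (5), their total influence on a fixed finite set tends to zero as the square grows. All Gibbs measures therefore have the same finite marginals. ∎

**Remark 3.** For translation invariant models with finite state space and strictly positive interactions, (5) implies a logarithmic Sobolev inequality for $\pi$ (Martinelli and Olivieri, 1994). For these planar models, a spectral gap and a logarithmic Sobolev inequality for a single Gibbs measure are consequently equivalent.

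## 6 A version of Fill's algorithm

In this section $\Lambda$ is a window with $n\ge2$ sites, each with at most $q$ states, where $q\ge2$. Outside $\Lambda$ we take $E_v=\{0\}$. The target is $\pi=\gamma_\Lambda(\cdot\mid0)$. Conditions (2) and (4) will be used only to bound the cost. We count exact arithmetic operations, comparisons and draws of uniform random numbers.

The test can now be carried out by enumeration in $nq^{O(L^2)}$ operations. Every model passes it once $\ell$ exceeds the diameter of $\Lambda$.

We use the general form of Fill's algorithm due to Fill *et al.* (2000). It allows an arbitrary starting state, a possibility which Møller and Schladitz (1999) attribute to Murdoch. Coalescence is detected by a bounding chain (Huber, 2004), updated by the common part of several laws as in Murdoch and Green (1998) and Häggström and Steif (2000). These ingredients are known. What is new is that a spectral gap guarantees their efficiency.

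A *partial configuration* $Y$ gives each site of $\Lambda$ either a state or the symbol "?". A configuration is compatible with $Y$ if it has the given state wherever one is given. For a square $T$ of side $L$, let $U$ be the set of sites marked "?" which lie outside $T$ and are adjacent to it. Define

$$F=\{v\in T\cap\Lambda:d(v,U)>\ell\},\qquad \mu(y)=\min_{\eta\text{ compatible with }Y}\gamma_T(X_F=y\mid\eta). \tag{20}$$

A *random square* is drawn uniformly from the $M\le nL^2$ squares of side $L$ which meet $\Lambda$, independently of everything else.

**Algorithm 1.**

0. Run the test for $\ell=1,2,\dots$ until it is passed. Put $N=\lceil2n\log(4n)\rceil$.
1. Starting from the vacant configuration, update $N$ random squares by their conditional laws. Call the result $X_N$.
2. Draw new random squares $T_1,\dots,T_N$. For $t=N,\dots,1$, obtain $X_{t-1}$ from $X_t$ by updating $T_t$.
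3. Let $Y_0$ be "?" everywhere. For $t=1,\dots,N$, compute $F$ and $\mu$ from $Y_{t-1}$ and $T_t$, and let $y$ be the restriction of $X_t$ to $F$. Form $Y_t$ by marking all of $T_t\cap\Lambda$ with "?" and then writing $y$ on $F$ with probability $\mu(y)/\gamma_{T_t}(X_F=y\mid X_{t-1})$.
4. If $Y_N$ contains no "?", return $X_0$. Otherwise repeat from step 1 with fresh random numbers.

Steps 1–4 form a *round*.

**Theorem 2.** *For every finite model, each round of Algorithm 1 accepts with probability at least $1/2$. The output has law $\pi$ and is independent of the number of rounds. If (2) and (4) hold, then step 0 and each round cost at most $C(p,q,R)\,n\log n$ operations, although the algorithm is given neither $p$ nor $R$.*

PROOF: Consider first the forward experiment in which $X_0=z$, with $\pi(z)>0$, and $X_t$ is obtained from $X_{t-1}$ by updating $T_t$. Construct $Y_t$ as in step 3. By induction $X_t$ is compatible with $Y_t$.

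Given the past and $T_t$, the value $y$ is written on $F$ with probability $\mu(y)$. Thus $Y$ is a Markov chain whose law does not depend on $z$. Let $g(x)=P(Y_N=x)$ for configurations $x$ without "?". Note that $Y_N=x$ implies $X_N=x$.

By (19), $\sum_y\mu(y)\ge1-|U|/(32L)$, and the expected number of question marks in the updated square is at most $|U|L/16$. Each question mark is covered by $L^2$ squares and borders at most $5L$. Its total expected number is therefore multiplied at each step by at most

$$1-\frac{L^2}{2M}\le1-\frac1{2n}. \tag{21}$$

Hence $\sum_xg(x)\ge1-ne^{-N/(2n)}\ge3/4$.

Now consider the algorithm, given that step 1 returns $x$. Then $\pi(x)>0$. Each square update is reversible with respect to $\pi$. So a path from $x$ back to $z$ in step 2 has $\pi(z)/\pi(x)$ times its probability in the forward experiment. Summing over paths gives

$$P(X_0=z,\ \text{acceptance}\mid X_N=x)=\pi(z)\,\frac{g(x)}{\pi(x)}. \tag{22}$$

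An accepted value thus has law $\pi$. Since the rounds are independent and identically distributed, the output is independent of their number.

By (22), the acceptance probability given $x$ is $g(x)/\pi(x)\in[0,1]$, and its mean under $\pi$ is at least $3/4$. Both $\pi$ and the law produced by step 1 dominate $g$, so they are within total variation distance $1/4$. A round therefore accepts with probability at least $1/2$.

Step 0 costs $nq^{O(L^2)}$ operations, and a round costs $Nq^{O(L^2)}$. Under (2) and (4), Proposition 4 bounds $L$ in terms of $p$ and $R$. ∎

**Remark 4.** Each round can be padded to a fixed number of operations. The total number of operations is then independent of the output, so abandoning long runs causes no bias.

**Remark 5.** Step 0 also certifies that the Gibbs sampler is fast. By (21), the chain which updates random squares has gap at least $L^2/(2M)$. Hence

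$$\operatorname{Var}_\pi f\le2L^{-2}\sum_T\pi[(f-\gamma_Tf)^2].$$

Under (2), the single-site sampler within $T$ is in the vacant state at time 1 with probability at least $(p/2)^{L^2}$, from any start. It therefore has a gap depending only on $p$ and $L$. This gives (4) with $R$ bounded in terms of $p$ and $\ell$. For fixed $p$, a family of finite models thus has bounded relaxation times if and only if step 0 stops at bounded values of $\ell$.

## 7 Discussion

For finite planar models satisfying (2), perfect simulation in $O(n\log n)$ operations requires neither monotonicity nor two coding sets. A bounded relaxation time suffices, and the user need not know the bound.

Theorem 1 fails in three dimensions, because the boundary of a box can have its own phase transition, as in Shlosman (1986). For a simple example, put signs $x_v$ on one layer of $\mathbb Z^3$. On the layer above, store a sign $y_{uv}$ for each nearest neighbour edge of the first layer. Use the weight $\exp(J\sum y_{uv}x_ux_v)$.

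This model has a Gibbs measure under which all the variables $x_v$ and $y_{uv}x_ux_v$ are independent. Changing one of these variables changes at most five of the original signs, so (4) follows from the corresponding inequality for product measures. However, the boundary condition $y\equiv1$ turns the lower layer into a planar Ising model, which violates (5) for large $J$.

The bound on $\xi$ is doubly exponential in $R\log R$, and enumeration adds another exponential to the cost. Algorithm 1 finds the first scale which works and does not use these bounds. Even so, Theorem 2 is a statement about growth in $n$, and we claim neither practical efficiency nor polynomial dependence on $R$.

Finally, Theorem 1 covers the auto-Poisson model and repulsive pairwise interaction point processes of finite range and bounded activity, while Theorem 2 requires finite state spaces. For point processes, the hypothesis (4) refers to the Gibbs sampler which updates whole cells. We have not proved a version based on the gap of the spatial birth-and-death process.
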